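\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\hat}{\widehat}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\IF}{\mathrm{IF}}
\newcommand{\Err}{\mathrm{Err}}

\title{An Elementary Proof of Doubly Robust Coverage for Prediction Sets under Right-Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Our aim is a short and self-contained proof of the coverage theorem of Farina, Tchetgen Tchetgen and Kuchibhotla for prediction sets calibrated by augmented inverse-probability-of-censoring weighting. Existing arguments for a continuum of thresholds first bound the expected supremum of an empirical process and then show that the supremum concentrates. We replace both steps by Doob's maximal inequality, applied to one explicit martingale. The doubly robust remainder comes from the product rule and an integration by parts. The proof uses no entropy bound, no symmetrization, no bounded differences inequality and no Dvoretzky--Kiefer--Wolfowitz inequality. It recovers both forms of the remainder with their original constants, and it shows that the unspecified universal constant in the theorem can be taken to be one.
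\end{abstract}

\section{Introduction}

\subsection{Background}
To calibrate a prediction set, one estimates its coverage on held-out data and adjusts a threshold until the estimate reaches the nominal level. When the outcome is a right-censored survival time, some held-out units do not reveal whether they are covered. \citet{Farina}, henceforth FTK, therefore estimate coverage by the augmented inverse-probability-of-censoring weighting (AIPCW) of \citet{RR}. Their main result, Theorem~2.10, bounds the shortfall in coverage by a root-$n$ term plus a product of the errors of two fitted models, one for censoring and one for the outcome.

The difficulty is that estimated coverage need not be monotone in the threshold, so its fluctuations have to be controlled at all thresholds together. A union bound over a fine grid would lose a logarithmic factor. In this paper we obtain the uniform control, without that loss, from a short martingale calculation.

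\subsection{Problem setup}
We keep the notation of FTK. A unit has covariates $X\in\mathbb{R}^d$, an event time $T$ and a censoring time $C$. We observe $X$, $Y=\min\{T,C\}$ and $\Delta=\one\{T\le C\}$. An i.i.d.\ sample $\D$ is split into a training set $\D_1$ and a calibration set $\D_2$. We put $n=|\D_2|$ and write $\PP_n$ for the average over $\D_2$.

Let $R(x,t)$ be any real-valued score, possibly fitted on $\D_1$. A threshold $\beta\in[0,1]$ defines the prediction set $\{t:R(X,t)\ge\beta\}$. Given $\alpha\in[0,1]$, the goal is to select $\hat\beta$ so that, with high probability over $\D$, the coverage $\PP(R(X,T)\ge\hat\beta\mid\D)$ for an independent new unit is at least $1-\alpha$, up to a small error. The nuisance functions are
\begin{gather*}
S^\star_{C\mid X}(u\mid X)=\PP(C>u\mid X),\qquad \Lambda^\star_{C\mid X}=-\log S^\star_{C\mid X},\\
\eta^\star(\beta,u\mid X)=\PP(R(X,T)\ge\beta\mid X,\,T\ge u).
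\end{gather*}
From $\D_1$ one fits a survival function $\hat S_{C\mid X}$, with $\hat\Lambda_{C\mid X}=-\log\hat S_{C\mid X}$, and an estimate $\hat\eta$. We condition on $\D_1$ throughout, so these fits and $R$ are fixed functions.

\subsection{Related work}
Conformal prediction bounds for survival times were developed by \citet{Candes} and \citet{Gui} for data in which every censoring time is recorded. FTK and \citet{Si} use AIPCW to treat ordinary right-censoring. For the sampling error, FTK combine the inequality of \citet{McDiarmid} with an empirical process bound on an expected supremum, imported from \citet{Yang}.

Two recent papers prove similar guarantees for richer data. \citet[Theorem~4.1]{Wang} allow time-varying covariates, but assume a finite set of thresholds. The closest work is \citet[Theorem~3]{Mao}, on multistate outcomes. Its remainder involves the error in the censoring hazard rate, and corresponds to the first of the two remainders of FTK. For weights bounded by $s_0$ and failure probability $\epsilon$, its sampling term is
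\[
(2s_0-1)\left\{\sqrt{\pi/(2n)}+\sqrt{\log(1/\epsilon)/(2n)}\right\}.
\]
As described in the main text of that paper, the argument again bounds an expected supremum and adds a concentration margin. These constants are exactly what the decomposition in our Lemma~\ref{lem:IF} gives when combined with McDiarmid's inequality and the sharp Dvoretzky--Kiefer--Wolfowitz (DKW) inequality of \citet{Massart}. We do not claim that decomposition as new; it is the transformation of \citet{Rubin} with its terms grouped by sign. The exact formula for the bias is also known. Versions of it appear in FTK, \citet{Westling} and \citet[Theorem~2]{Mao}.

Our treatment of the sampling error borrows from a separate literature. \citet{Nguyen} extend the DKW inequality to averages of monotone random functions, and their bound is slightly sharper than our Lemma~\ref{lem:mono}. The martingale we use is that of \citet[Lemma~1]{Reeve}, who derives Massart's inequality from it by solving a saddle-point problem for its parameter. Writing a monotone function as an average of indicators is a familiar device, used for instance by \citet{Yang}. So is transferring a tail bound through the function $(x-v)_+$ at the cost of a factor $e$; see \citet{Bentkus}. We use these ideas but assume none of these results.

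\subsection{Our contributions}
The simplification comes from the observation that the coverage theorem does not need a sharp DKW inequality. It is enough to bound deviations of size $t+t^2$, in place of $t$, with the exponent $2nt^2$. For this weaker statement the parameter of the martingale can simply be written down, and two one-line estimates of a logarithm replace the saddle-point analysis. The logarithm of the martingale is affine in the indicators from which it is built, so the same calculation handles monotone functions. It yields the tail bound directly, without passing through an expected supremum.

The extra $t^2$ does not weaken the theorem. The AIPCW function is a difference of two monotone terms whose ranges add up to $2s_0-1$, and $(2s_0-1)(t+t^2)\le 2s_0t$ whenever the coverage bound is not vacuous. The constant of FTK is at least $2s_0$.

Beyond calculus, Fubini's theorem and the Cauchy--Schwarz inequality, the only result we invoke is \emph{Doob's maximal inequality}: a nonnegative martingale $M_1,\dots,M_m$ with mean one satisfies $\PP(\max_k M_k>x)\le1/x$ for every $x>0$.

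\section{AIPCW Method}

\subsection{Calibration rule and assumptions}
Let $\hat M_{C\mid X}(u\mid X)=\one\{Y\le u,\Delta=0\}-\hat\Lambda_{C\mid X}(Y\wedge u\mid X)$. The estimated influence function and the threshold of FTK are
\begin{gather}
\IF_\beta=\frac{\Delta\left[\one\{R(X,T)\ge\beta\}-(1-\alpha)\right]}{\hat S_{C\mid X}(T\mid X)}
+\int\frac{\hat\eta(\beta,u\mid X)-(1-\alpha)}{\hat S_{C\mid X}(u\mid X)}\,d\hat M_{C\mid X}(u\mid X),\label{eq:IF}\\
\hat\beta=\sup\{\beta\in[0,1]:\PP_n\IF_\beta\ge0\}.\notag
\end{gather}
If no threshold qualifies, then $\hat\beta=-\infty$ and the prediction set contains every time. The two stated hypotheses of FTK are as follows.

\begin{assumption}[Conditionally independent censoring]\label{as:CIC}
$T$ and $C$ are independent given $X$.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
For a constant $s_0\in(1,\infty)$, both $\hat S_{C\mid X}(T\mid X)$ and $S^\star_{C\mid X}(T\mid X)$ exceed $1/s_0$ almost surely.
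\end{assumption}

We also spell out two conventions that are implicit in their theorem.

\begin{assumption}[Form of the nuisance functions]\label{as:form}
Almost surely, for $u\in[0,T]$:
\begin{itemize}
\item[(a)] $\Lambda^\star_{C\mid X}(u\mid X)$ and $\hat\Lambda_{C\mid X}(u\mid X)$ are integrals over $[0,u]$ of hazard rates;
\item[(b)] $\beta\mapsto\hat\eta(\beta,u\mid X)$ is nonincreasing, with values in $[0,1]$.
\end{itemize}
\end{assumption}

FTK use (a) in the proof of their Lemma~2.5, and their bound contains the derivatives of these functions. Part (b) holds whenever $\hat\eta$ is the probability of $\{R\ge\beta\}$ under a fitted model, however misspecified. This includes the estimator that FTK propose. Neither convention can be left out: Section~\ref{sec:examples} shows that the theorem is false, for every value of its universal constant, if either (a) or the monotonicity in (b) is omitted.

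\subsection{Double robustness and coverage}
To shorten formulas, we suppress $X$ and write
\[
Z_\beta=\one\{R(X,T)\ge\beta\},\quad p(\beta)=\E Z_\beta,\quad
w(u)=1/\hat S_{C\mid X}(u\mid X),\quad \hat\eta_\beta(u)=\hat\eta(\beta,u\mid X),
\]
and likewise $\eta^\star_\beta(u)$. We first separate the influence function into two monotone terms.

\begin{lemma}\label{lem:IF}
Under Assumptions~\ref{as:pos} and~\ref{as:form}, $\IF_\beta=A_\beta-B_\beta-(1-\alpha)$, where
\[
A_\beta=w(Y)\{\Delta Z_\beta+(1-\Delta)\hat\eta_\beta(Y)\}\in[0,s_0],\qquad
B_\beta=\int_0^Y\hat\eta_\beta\,dw\in[0,s_0-1].
\]
Both $A_\beta$ and $B_\beta$ are nonincreasing in $\beta$.
\end{lemma}

The proof is in Section~\ref{sec:IF}. To state the bias bound, we recall the error measures of FTK. For a function $f^\star$ with estimate $\hat f$, and with $\|V\|_{L^2}=(\E V^2)^{1/2}$, these are
\begin{gather*}
\Err_{1,f}=\|(\hat f-f^\star)(Y\mid X)\|_{L^2},\qquad
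\Err_{2,f}(u)=\|(\hat f-f^\star)(u\mid X)\|_{L^2},\\
\Err_{3,f}(u)=\|\partial_u(\hat f-f^\star)(u\mid X)\|_{L^2}.
\end{gather*}
With $\Lambda$ standing for $\Lambda_{C\mid X}$, their remainder is
\begin{equation}\label{eq:rho}
\begin{split}
\rho(\beta)=\min\bigg\{&\int\Err_{2,\eta_\beta}(u)\,\Err_{3,\Lambda}(u)\,du,\\
&\Err_{1,\eta_\beta}\Err_{1,\Lambda}+\int\Err_{3,\eta_\beta}(u)\,\Err_{2,\Lambda}(u)\,du\bigg\}.
\end{split}
\end{equation}
Derivatives are meant in the sense of absolute continuity. Thus the second entry is read as $+\infty$ unless $\hat\eta_\beta-\eta^\star_\beta$ is almost surely absolutely continuous on $[0,T]$.

\begin{theorem}\label{thm:DR}
Under Assumptions~\ref{as:CIC}--\ref{as:form}, for every $\beta\in[0,1]$,
\[
\big|\E[\IF_\beta]-\{p(\beta)-(1-\alpha)\}\big|\le s_0\,\rho(\beta).
\]
\end{theorem}

Section~\ref{sec:DR} contains the proof. We can now state the coverage guarantee, which is proved in Section~\ref{sec:main}.

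\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1)$. Under Assumptions~\ref{as:CIC}--\ref{as:form}, with probability at least $1-\epsilon$ over $\D$,
\begin{equation}\label{eq:main}
\PP\big(R(X,T)\ge\hat\beta\mid\D\big)\ge1-\alpha-2s_0\sqrt{\frac{\log(2e/\epsilon)}{2n}}-s_0\sup_{\beta\in[0,1]}\rho(\beta).
\end{equation}
On the same event, with $K=1$,
\begin{equation}\label{eq:FTK}
\begin{split}
\PP\big(R(X,T)\ge\hat\beta\mid\D\big)>1-\alpha&-\big(s_0+2\max\{1,s_0-1\}\big)\frac{\sqrt{\tfrac12\log(1/\epsilon)}+K}{\sqrt n}\\
&-s_0\sup_{\beta\in[0,1]}\rho(\beta).
\end{split}
\end{equation}
\end{theorem}

Inequality~\eqref{eq:FTK} is Theorem~2.10 of FTK, where $K$ is an unspecified universal constant.

\begin{remark}
Our argument also avoids two steps of the original proof that need repair. To reach the second entry of~\eqref{eq:rho}, FTK replace $w$ by $s_0$ inside a signed integral and then integrate by parts. That replacement need not increase the absolute value of the integral, so we integrate by parts first. To verify bounded differences, they bound $\int w\,|d\hat M_{C\mid X}|$ by $\max\{1,s_0-1\}$, whereas for a censored unit it equals $2w(Y)-1$. Theorem~\ref{thm:main} shows that the constants they state are nevertheless correct.
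\end{remark}

\section{Discussion}
The two error terms in the coverage bound have separate sources. Conditional independence enters only through the bias, where it turns the estimation error into an integral against the ratio of the true to the fitted censoring survival function. The sampling term uses only that the estimating function is a difference of two bounded monotone functions of the threshold. That part of the proof therefore applies to any calibration rule of this form. We have not tried to optimize constants, and for sufficiently small $\epsilon$ the sampling term of \citet{Mao} is smaller than ours.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}

\begin{center}
\Large\bf Supplement to ``An Elementary Proof of Doubly Robust Coverage for Prediction Sets under Right-Censoring''
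\end{center}

\begin{abstract}
Sections~\ref{sec:IF}--\ref{sec:main} form the complete proof. Section~\ref{sec:examples}, on which the proof does not depend, shows why the conventions in Assumption~\ref{as:form} are needed.
\end{abstract}

\section{Proof of Lemma~\ref{lem:IF}}\label{sec:IF}
\begin{proof}
Since $w=\exp\hat\Lambda_{C\mid X}$, we have $w\,d\hat\Lambda_{C\mid X}=dw$ and $w(0)=1$. Hence the terms of~\eqref{eq:IF} that do not involve $1-\alpha$ sum to $A_\beta-B_\beta$, and the coefficient of $-(1-\alpha)$ is $w(Y)-\int_0^Ydw=1$. The ranges and the monotonicity follow because $w$ is nondecreasing with $w(Y)\le w(T)\le s_0$, while $Z_\beta$ and $\hat\eta_\beta(u)$ lie in $[0,1]$ and are nonincreasing in $\beta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:DR}}\label{sec:DR}
\begin{proof}
Fix $\beta$ and drop it from the notation. By Lemma~\ref{lem:IF}, the quantity to bound is $b=\E[A-B-Z]$. Put
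\[
G=S^\star_{C\mid X},\qquad g=\eta^\star-\hat\eta,\qquad \ell=\hat\Lambda_{C\mid X}-\Lambda^\star_{C\mid X},\qquad r=wG=e^{\ell}.
\]
Using $w(Y)-1=\int_0^Ydw$, we can write
\[
A-B-Z=\int_0^T\one\{C\ge u\}\{Z-\hat\eta(u)\}\,dw(u)-\one\{C<T\}\,w(C)\{Z-\hat\eta(C)\}.
\]
Given $(X,T)$, the law of $C$ is $-dG$. Therefore, by the product rule,
\[
\E[A-B-Z\mid X,T]=\int_0^T(Z-\hat\eta)(G\,dw+w\,dG)=\int_0^T(Z-\hat\eta)\,dr.
\]
The function $r$ depends on the unit only through $X$, and its variation on $[0,T]$ is at most $2s_0$. By the definition of $\eta^\star$, we have $\E[\one\{T\ge u\}\{Z-\eta^\star(u)\}\mid X]=0$. Fubini's theorem thus lets us replace $Z$ by $\eta^\star$ in expectation:
\begin{equation}\label{eq:bias}
b=\E\int_0^Tg\,dr.
\end{equation}

\emph{First entry of~\eqref{eq:rho}.} On $[0,T]$ we have $|r'|=r|\ell'|\le s_0|\ell'|$. So $|b|\le s_0\int\E|g(u)\ell'(u)|\,du$, and Cauchy--Schwarz gives the bound.

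\emph{Second entry of~\eqref{eq:rho}.} We may assume that $g$ is absolutely continuous on $[0,T]$. Since $r(0)=1$, integration by parts in~\eqref{eq:bias} gives
\[
b=\E\bigg[g(T)\{r(T)-1\}-\int_0^T(r-1)\,g'\,du\bigg].
\]
On $[0,T]$ both $\exp\hat\Lambda_{C\mid X}$ and $\exp\Lambda^\star_{C\mid X}$ are at most $s_0$, so the mean value theorem yields
\[
|r-1|=G\,\big|\exp\hat\Lambda_{C\mid X}-\exp\Lambda^\star_{C\mid X}\big|\le s_0\,G\,|\ell|.
\]
Now $G\le1$, $G(T)=\E[\Delta\mid X,T]$, and $T=Y$ when $\Delta=1$. Hence
\[
|b|\le s_0\,\E\big[\Delta\,|g(Y)\ell(Y)|\big]+s_0\int\E|g'(u)\ell(u)|\,du.
\]
Bounding $\Delta$ by one and applying Cauchy--Schwarz to each expectation completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
We first prove a lemma that controls each of the two monotone terms.

\begin{lemma}\label{lem:mono}
Let $H_1,\dots,H_n$ be i.i.d.\ random nonincreasing functions from $[0,1]$ to $[0,1]$, with average $\bar H$ and mean $h=\E H_1$. For every $t>0$,
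\[
\PP\Big(\sup_{\beta\in[0,1]}\{\bar H(\beta)-h(\beta)\}>t+t^2\Big)\le e^{1-2nt^2}.
\]
\end{lemma}

\begin{proof}
Put $\delta=t+t^2$. The supremum is unchanged if we restrict $\beta$ to the rationals and the countably many discontinuities of $h$. Indeed, any other $\beta$ is a limit of rationals $q\uparrow\beta$, with $\bar H(q)\ge\bar H(\beta)$ and $h(q)\to h(\beta)$. By continuity of probability, it suffices to fix $\beta_1<\dots<\beta_m$, write $h_k=h(\beta_k)$, and bound the probability of
\[
\mathcal{E}=\{\bar H(\beta_k)>h_k+\delta\text{ for some }k\}.
\]
We discard any point with $h_k=0$, since $\bar H$ vanishes there almost surely.

Let $U_1,\dots,U_n$ be i.i.d.\ uniform on $(0,1)$ and independent of $H=(H_1,\dots,H_n)$, and set $J_{ik}=\one\{U_i\le H_i(\beta_k)\}$. For each $i$, this binary sequence is nonincreasing in $k$, with $\E J_{ik}=h_k$. So a zero is followed by a zero, and a one is followed by a one with probability $h_{k+1}/h_k$. Thus $(J_{ik}/h_k)_k$ is a martingale with mean one in its own filtration. These $n$ martingales are independent, and hence
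\[
M_k=\prod_{i=1}^n\frac{1+2\delta J_{ik}/h_k}{1+2\delta}
\]
is a positive martingale with mean one. Let $V=\max_k\log M_k$. Doob's inequality gives $\PP(V>v)\le e^{-v}$ for every real $v$, and integrating gives $\E(V-v)_+\le e^{-v}$.

Because $J_{ik}$ is binary, $\log(1+2\delta J_{ik}/h_k)=J_{ik}\log(1+2\delta/h_k)$. Averaging over the $U_i$,
\[
\frac1n\,\E[\log M_k\mid H]=\bar H(\beta_k)\log\Big(1+\frac{2\delta}{h_k}\Big)-\log(1+2\delta).
\]
By the convexity of $1/x$, and because $1+2\delta=1+2t+2t^2\le e^{2t}$,
\[
\log\Big(1+\frac{2\delta}{h_k}\Big)=\int_{h_k}^{h_k+2\delta}\frac{dx}{x}\ge\frac{2\delta}{h_k+\delta},
\qquad \log(1+2\delta)\le2t.
\]
On $\mathcal{E}$ we therefore have $\E[V\mid H]\ge n(2\delta-2t)=2nt^2$. Taking $v=2nt^2-1$, we get $\one_{\mathcal{E}}\le\E[(V-v)_+\mid H]$, and so $\PP(\mathcal{E})\le e^{-v}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t=\sqrt{\log(2e/\epsilon)/(2n)}$, so that $e^{1-2nt^2}=\epsilon/2$. We may assume $2s_0t<1$, since otherwise~\eqref{eq:main} holds trivially. By Lemma~\ref{lem:IF}, we can apply Lemma~\ref{lem:mono} to each of
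\[
\beta\mapsto A_\beta/s_0\qquad\text{and}\qquad\beta\mapsto1-B_{1-\beta}/(s_0-1).
\]
Thus, with probability at least $1-\epsilon$ given $\D_1$, and hence over $\D$, every $\beta\in[0,1]$ satisfies
\[
\PP_n\IF_\beta-\E[\IF_\beta]=(\PP_nA_\beta-\E A_\beta)+(\E B_\beta-\PP_nB_\beta)\le(2s_0-1)(t+t^2)\le2s_0t.
\]
The last step uses $(2s_0-1)t\le1$. On this event, Theorem~\ref{thm:DR} shows that every $\beta$ with $\PP_n\IF_\beta\ge0$ has
\[
p(\beta)\ge1-\alpha-2s_0t-s_0\sup_{\gamma\in[0,1]}\rho(\gamma).
\]
The function $p(\beta)=\PP(R(X,T)\ge\beta)$ is left-continuous, so the inequality also holds at the supremum $\hat\beta$ of these thresholds. If there are none, the coverage is one. Since $p(\hat\beta)=\PP(R(X,T)\ge\hat\beta\mid\D)$, this proves~\eqref{eq:main}.

Finally, \eqref{eq:main} implies~\eqref{eq:FTK}, because $2\max\{1,s_0-1\}\ge s_0$ and, as $\log(2e)<2$,
\[
\sqrt{\tfrac12\log(2e/\epsilon)}<\sqrt{\tfrac12\log(1/\epsilon)}+1.\qedhere
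\]
\end{proof}

\section{Necessity of the conventions in Assumption~\ref{as:form}}\label{sec:examples}
Take $\alpha=1/2$, $T\equiv1$, $R\equiv0$ and $s_0=8$. Let $X$ be uniform on $(0,1)$, and let $C$ be standard exponential and independent of $X$. Every threshold $\beta>0$ then has coverage zero. In each example below, Assumptions~\ref{as:CIC} and~\ref{as:pos} hold and $\rho\equiv0$, yet $\PP(\hat\beta>0)\to1$ as $n\to\infty$. The right-hand side of~\eqref{eq:FTK} tends to $1/2$, so the guarantee fails for every $K$.

\emph{Without (a).} Let $\hat\eta=\eta^\star$ and $\hat\Lambda_{C\mid X}(u\mid x)=2\cdot\one\{u\ge1/2\}$. By~\eqref{eq:IF}, $\IF_1$ equals $-1/2$ when $Y<1/2$ and $e^2/2$ otherwise. Its mean is positive, since $\PP(Y\ge1/2)=e^{-1/2}$. By the law of large numbers, $\PP(\hat\beta=1)\to1$.

\emph{Without the monotonicity in (b).} Let $\hat S_{C\mid X}=S^\star_{C\mid X}$. Choose a Borel map from $(0,1]$ onto the finite sequences in $(0,1)$, and let $F_\beta$ be the set of entries of the image of $\beta$. Put $\hat\eta(\beta,u\mid x)=\one\{x\in F_\beta\}$ for $\beta>0$, and $\hat\eta(0,u\mid x)=1$. For some $\beta>0$, the set $F_\beta$ consists exactly of the covariates of the censored calibration units. The covariates are almost surely distinct, so at this $\beta$ each calibration unit has $A_\beta-B_\beta=1-\Delta$. Hence $\PP_n\IF_\beta=1/2-\PP_n\Delta$, which converges to $1/2-e^{-1}>0$, and $\PP(\hat\beta>0)\to1$.

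\end{document}
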